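# Exact Accuracy of Complex-Valued Independent Component Extraction with Large Arrays: The Constant Mixing Vector Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best Interference-to-Signal Ratio (ISR) with which a static source can be blindly extracted from Gaussian interference that changes arbitrarily from block to block. The number of sensors is a fraction $c\in(0,1)$ of the block length. As the array grows, the minimax ISR converges to the minimizer of $H(u+\sqrt s\,z)-c\log s$, where $H$ is differential entropy, $u$ is the normalized source and $z$ is standard circular Gaussian. No method does better, even if it is given the mixing vector and the source distribution. A method that is given neither attains the limit, uniformly over all mixing matrices and with the number of blocks growing arbitrarily slowly. Blindness therefore has no asymptotic cost. The limit is strictly below the ISR of the perfectly steered Capon beamformer, and it exceeds the known Cramér-Rao-induced bound by a factor of at least $1/(1-c)$. It can be discontinuous in $c$. The attaining method takes exponential time.

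## 1 Introduction

### 1.1 Problem Statement

Suppose that $d$ sensors record a static source of interest (SOI) while the interference keeps changing. In the Constant Mixing Vector (CMV) model [1, 2], the record consists of $M$ independent blocks of $N_b$ samples,

$$
\mathbf X^m=\mathbf A^m\begin{pmatrix}(\mathbf u^m)^T\\ \mathbf Z^m\end{pmatrix}\in\mathbb C^{d\times N_b},\qquad \mathbf A^m=\begin{pmatrix}\sigma_m\mathbf a&\mathbf Q^m\end{pmatrix}. \tag{1}
$$

The entries of $\mathbf u^m$ are i.i.d. with a law $p_m$ of zero mean and unit variance. The background $\mathbf Z^m$ is independent of $\mathbf u^m$ and has i.i.d. $\mathcal{CN}(0,1)$ entries. The blocks share the mixing vector $\mathbf a$. Otherwise, the matrices $\mathbf A^m$ need only be non-singular, so signal powers and condition numbers are unrestricted.

An extractor returns a separating vector $\mathbf w^m$ for each block. With $(\mathbf w^m)^H\mathbf A^m=[q_1,\mathbf q_2^T]$, its accuracy there is

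$$
\mathtt{ISR}_m=\|\mathbf q_2\|^2/|q_1|^2 .
$$

Kautský, Koldovský, Tichavský and Zarzoso [1] derived the Cramér-Rao-induced bound (CRIB) for this model. For an i.i.d. SOI with normalized Fisher information $\overline\kappa$, it is

$$
\mathrm E[\mathtt{ISR}]\ \ge\ \frac{d-1}{MN_b}\left(\frac1{\overline\kappa-1}+\frac{M-1}{\overline\kappa}\right). \tag{2}
$$

This is a local bound for unbiased estimation with a known source distribution. It does not say what can be achieved when $N_b$ is comparable to $d$, although such short blocks are needed to follow a changing background. In that regime, the unknown parameters are about as numerous as the observations.

We solve the problem in that regime. For independent $u\sim p$ and $z\sim\mathcal{CN}(0,1)$, put

$$
g_p(s)=H(u+\sqrt s\,z),\qquad \Psi_{c,p}(s)=g_p(s)-c\log s,\qquad r(c,p)=\arg\min_{s>0}\Psi_{c,p}(s). \tag{3}
$$

Assume that $H(u)$ is finite. Then $g_p$ is continuous, increasing and concave on $[0,\infty)$, and $g_p(s)\ge\log(\pi e s)$. Hence the minimum exists for $c\in(0,1)$. Its value is concave in $c$, with supergradient $-\log s$ at any minimizer $s$. The minimizer is therefore unique for all but countably many $c$.

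**Theorem.** *Let $\mathcal P$ be a finite set of laws on $\mathbb C$ with zero mean, unit variance and finite differential entropy, none equal to $\mathcal{CN}(0,1)$. Let $c\in(0,1)$ be such that $r(c,p)$ is unique for each $p\in\mathcal P$. Let $d\to\infty$, $d/N_b\to c$ and $\varepsilon>0$.*

*(a) Let $M\to\infty$ at any rate. The randomized extractor of Section 3 uses only the data and a constant $\delta$. For every sufficiently small $\delta>0$, it satisfies*

$$
\limsup_{d\to\infty}\ \sup\ \frac1M\sum_{m=1}^M\mathrm P\big(\mathtt{ISR}_m>r(c,p_m)+\varepsilon\big)\le\varepsilon ,
$$

*where the supremum is over all matrices of the form (1) and all $p_1,\dots,p_M\in\mathcal P$.*

*(b) Let $M$ and $p_1,\dots,p_M\in\mathcal P$ be arbitrary. For every extractor, even one that is given $\mathbf a$ and all $\sigma_m$ and $p_m$, there are matrices of the form (1) for which*

$$
\frac1M\sum_{m=1}^M\mathrm P\big(\mathtt{ISR}_m<r(c,p_m)-\varepsilon\big)\longrightarrow0 .
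$$

The main contribution is part (a), which faces two obstacles. First, no fixed Euclidean accuracy in $\mathbf a$ suffices, because an ill-conditioned block magnifies the error without limit. We show that $(CM^5)^{2d}$ data-dependent candidates nevertheless approximate every mixing vector in all blocks at once. Second, optimal decoding can be unstable under small errors in $\mathbf a$ or $p_m$. We replace the decoder by a list of guesses, and select among them with a contrast that decreases strictly with the ISR for every admissible source.

### 1.2 State-of-the-Art

#### 1.2.1 Extraction from dynamic mixtures

Independent Component Extraction (ICE) was formulated in [3], and its piecewise determined variants in [2]. Later analyses concentrate on moving sources and on arrays of fixed size [4, 5]. A blind Capon beamformer for a known array geometry is studied in [6]. For static mixtures in high dimension, Auddy and Yuan [7] obtain optimal rates. They show that the sample size must be of order $d$, and give evidence that order $d^2$ is needed in polynomial time. To our knowledge, no exact attainable limit was known for (1) with $d$ proportional to $N_b$.

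#### 1.2.2 Performance bounds with a known mixing vector

The finite-sample loss of sample-covariance beamforming [8] is classical [9], and its first-order minimax optimality for Gaussian data is shown in [10]. With a non-Gaussian SOI and known $\mathbf a$, each block is a linear regression with non-Gaussian errors. The stationarity equation of (3) appears, for real data and optimal convex M-estimation, in [11]. The factor $1/(1-c)$ appears for M-estimators in [12].

Such a regression becomes a compressed sensing problem when its design is annihilated [13]. The limits of that problem were predicted by the replica method [14] and proved for real data in [15–17]. Thus (3) is the expected answer for an informed receiver, and we do not claim the formula as new in that role. We need a complex version of the compressed sensing result. It is proved in the Appendix by the Hamilton–Jacobi approach described in [18].

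Section 2 analyzes one block and proves (b). Section 3 constructs the blind extractor and proves (a). Section 4 examines special cases, and Section 5 concludes.

### 1.3 Nomenclature

Vectors and matrices are set in bold. The symbols $\cdot^T$, $\cdot^H$ and $\cdot^+$ mean transpose, conjugate transpose and pseudo-inverse. We write $\mathbf P_{\mathcal Z}$ for the orthogonal projector onto $\mathcal Z$, $I(\cdot\,;\cdot)$ for mutual information in nats, and $W_2$ for the quadratic Wasserstein distance. A *rational law* has finitely many atoms, with rational coordinates and weights. "With high probability" (w.h.p.) means with probability tending to one. Outside the Appendix, $C$ denotes absolute constants.

## 2 Determined Mixing

In this section we consider $n$ samples of one block, with $d/n\to c\in(0,1)$, and omit the index $m$. Put $k=n-d+1$ and $\alpha=1-c$. Let $\overline r$ be the largest minimizer of $\Psi_{c,p}$.

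### 2.1 Algebraic Model

The output of a separating vector is

$$
(\mathbf w^H\mathbf X)^T=q_1\mathbf u+\mathbf Z^T\mathbf q_2 .
$$

Almost surely, the outputs form a $d$-dimensional subspace $\mathcal V\subset\mathbb C^n$, which is observed. It contains the unobserved subspace $\mathcal Z=\operatorname{range}\mathbf Z^T$.

For $\mathbf b\ne\mathbf 0$, let $\mathbf e(\mathbf b)$ be the output of the Capon vector $(\mathbf X\mathbf X^H)^{-1}\mathbf b$, scaled to unit norm. Since

$$
\mathbf Z\mathbf X^H(\mathbf X\mathbf X^H)^{-1}\mathbf a=[\mathbf 0,\mathbf I_{d-1}]\mathbf A^{-1}\mathbf a=\mathbf 0,
$$

the vector $\mathbf e_\star=\mathbf e(\mathbf a)$ is a unit normal of $\mathcal Z$ in $\mathcal V$. For $\mathbf v\in\mathbb C^n$, define

$$
\Pi(\mathbf v)=\mathbf u+\mathbf P_{\mathcal Z}(\mathbf v-\mathbf u),\qquad \Lambda(\mathbf v)=\|(\mathbf Z^T)^+(\mathbf v-\mathbf u)\|^2 .
$$

Thus $\Pi(\mathbf v)$ is the output with $q_1=1$ nearest to $\mathbf v$, and $\Lambda(\mathbf v)$ is its ISR.

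For a unit vector $\mathbf e\in\mathcal V$, put $\mathbf O(\mathbf e)=[\mathbf e,\mathbf V_\perp]^H\in\mathbb C^{k\times n}$, where $\mathbf V_\perp$ is an orthonormal basis of $\mathcal V^\perp$. Independently of the data, draw

$$
\mathbf K=(\boldsymbol\Gamma\boldsymbol\Gamma^H)^{1/2}\mathbf R, \tag{4}
$$

where $\boldsymbol\Gamma\in\mathbb C^{k\times n}$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries and $\mathbf R$ is an independent Haar unitary matrix.

**Lemma 1.**

*(i) If $\mathbf v$ is conditionally independent of $\mathbf Z$ given $(\mathbf u,\mathcal Z)$, then*

$$
\Lambda(\mathbf v)=(1+o_{\mathrm P}(1))\,\|\Pi(\mathbf v)-\mathbf u\|^2/(\alpha n).
$$

*(ii) For some $\lambda=\lambda(c)>0$, the smallest singular value of $[\mathbf u,\mathbf Z^T]$ is at least $\lambda\sqrt n$ w.h.p.*

*(iii) The matrix $\boldsymbol\Phi=\mathbf K\mathbf O(\mathbf e_\star)$ has kernel $\mathcal Z$ and i.i.d. $\mathcal{CN}(0,1/n)$ entries. Its conditional law given $(\mathbf u,\mathbf Z)$ depends only on $\mathcal Z$. In particular, $(\mathbf Z,\boldsymbol\Phi)$ is independent of $\mathbf u$.*

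*Proof.* In the polar decomposition of a Gaussian matrix, the orthonormal factor is Haar distributed and independent of the Wishart factor. For the Wishart factor $\mathbf W$ of $\mathbf Z^T$ and an independent unit vector $\mathbf f$, the variable $1/(\mathbf f^H\mathbf W^{-1}\mathbf f)$ has the Gamma$(k+1,1)$ law. This gives (i).

Given the data, the conjugated rows of $\mathbf R\mathbf O(\mathbf e_\star)$ form a uniformly random orthonormal basis of $\mathcal Z^\perp$. This subspace is itself uniformly distributed, which gives (iii).

Finally, projecting $\mathbf Z^T$ onto $\mathbf u^\perp$ leaves an $(n-1)\times(d-1)$ Gaussian matrix, whose smallest singular value is of order $\sqrt n$. This bounds $\|\mathbf q_2\|$ by a constant times $\|q_1\mathbf u+\mathbf Z^T\mathbf q_2\|/\sqrt n$. The same bound follows for $|q_1|$, since $\|\mathbf Z\|\le3\sqrt n$ and $\|\mathbf u\|\ge\sqrt n/2$ w.h.p. ∎

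### 2.2 Statistical Model

Let $\mathbf u'$ have i.i.d. entries with a law $p'$ of finite variance, independently of $\boldsymbol\Phi$. We use the auxiliary observations

$$
\mathbf y=\boldsymbol\Phi\mathbf u'+\sqrt\Delta\,\boldsymbol\xi,\qquad \widetilde{\mathbf y}=\sqrt\mu\,\mathbf u'+\boldsymbol\zeta, \tag{5}
$$

where $\Delta>0$, $\mu\ge0$, and $\boldsymbol\xi,\boldsymbol\zeta$ are independent standard circular Gaussian vectors. Put $\overline{\mathbf u}=\mathrm E[\mathbf u'\mid\boldsymbol\Phi,\mathbf y,\widetilde{\mathbf y}]$.

**Proposition 1.** *As $k/n\to\alpha\in(0,1)$,*

$$
\frac1nI(\mathbf u';\mathbf y\mid\boldsymbol\Phi)\to F(\alpha)=\min_{s>0}\Big\{g_{p'}(s)-\log(\pi es)+\alpha\log\frac{\alpha s}{\Delta}-\alpha+\frac\Delta s\Big\}. \tag{6}
$$

*Suppose that $p'$ is finitely supported and that $s_0$ is a minimizer in (6). Then, for all but countably many $\mu>0$, $\|\mathbf u'-\overline{\mathbf u}\|^2/n$ converges in probability to a constant not exceeding $\alpha s_0$.*

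The proof is in the Appendix. It also shows that

$$
|g_p(s)-g_{p'}(s)|\le C\,W_2(p,p')/s \tag{7}
$$

for laws with second moments at most 2.

**Lemma 2.** *For every $\varepsilon>0$ there is a rational $\Delta\in(0,1)$ with the following property. For every $\theta\in(0,1/4)$ there are a rational law $p'$, a coupling with i.i.d. pairs $(u_t,u'_t)$ satisfying $\mathrm E|u_t-u'_t|^2\le\theta^2\Delta^2$, and $\mu\in(0,\theta^2]$, such that*

$$
\big(\|\mathbf u-\mathbf u'\|+\|\mathbf u'-\overline{\mathbf u}\|\big)^2/n
$$

*converges in $L^1$ to a constant not exceeding $\alpha(\overline r+\varepsilon)$.*

*Proof.* Up to a constant, the objective in (6) is $\Psi_{c,p'}(s)+\Delta/s$. There is $\beta>0$ such that $\Psi_{c,p}(s)>\Psi_{c,p}(\overline r)+3\beta$ for all $s\ge\overline r+\varepsilon/2$. Take $\Delta\le\beta\overline r$.

By (7), if $p'$ is close enough to $p$, then $|g_p-g_{p'}|\le\beta$ on $[\overline r,\infty)$. It follows that $s_0<\overline r+\varepsilon/2$. Rational laws are $W_2$-dense. The claim now follows from Proposition 1, the boundedness of $p'$, and the law of large numbers. ∎

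### 2.3 Lower Bound for the Interference-to-Signal Ratio

We prove part (b). Here $n=N_b$ and $r=r(c,p)$, and we may assume $\varepsilon<r$.

**Reduction to one block.** Take

$$
\mathbf A^m=\begin{pmatrix}1&(\mathbf h^m)^T\\ \mathbf 0&\mathbf I_{d-1}\end{pmatrix}
$$

with independent $\mathbf h^m\sim\mathcal{CN}(\mathbf 0,\rho\mathbf I)$. It suffices to bound the probability averaged over this prior. For a given block, the other blocks are then independent randomization.

The block reveals $\mathbf Z$, $\mathbf P_{\mathcal Z^\perp}\mathbf u$ and $\mathbf h+(\mathbf Z^T)^+\mathbf u$. As $\rho\to\infty$ with $d,n$ fixed, the last vector becomes independent of $(\mathbf u,\mathbf Z)$ in total variation. Choose $\rho$ so that the error is at most $1/n$.

A separating vector with finite ISR can be scaled to have first entry 1, which gives $q_1=1$. We may therefore consider an arbitrary output $\mathbf v$ computed from $\mathbf Z$, $\mathbf P_{\mathcal Z^\perp}\mathbf u$ and independent randomization. We must show that the event

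$$
B=\{\Lambda(\mathbf v)<r-\varepsilon\}
$$

has vanishing probability, uniformly in the rule defining $\mathbf v$.

Apply Lemma 2 with a small accuracy $\varepsilon'$ and with $\theta$ to be chosen. Let $\mathcal F$ be generated by $\mathbf Z$, $\boldsymbol\Phi$, $\boldsymbol\Phi\mathbf u$, the randomization, $\mathbf y$, $\widetilde{\mathbf y}$ and the indicator $1_B$. Put

$$
\widehat{\mathbf u}=\mathrm E[\mathbf u\mid\mathcal F],\qquad R=\mathrm E\|\mathbf u-\widehat{\mathbf u}\|^2/n .
$$

**A bound for $R$.** Append independent Gaussian rows $\boldsymbol\Phi_1$ to $\boldsymbol\Phi$, obtaining a matrix $\boldsymbol\Phi_2$ with $k'$ rows, where $k'/n\to\alpha'\in(\alpha,1)$. With fresh noise, let

$$
\mathbf y_0=\boldsymbol\Phi\mathbf u+\sqrt{\Delta_0}\,\boldsymbol\xi_0,\qquad \mathbf y_1=\boldsymbol\Phi_1\mathbf u+\sqrt{\Delta_0}\,\boldsymbol\xi_1 .
$$

All entropies below are conditional on $\mathbf Z$, $\boldsymbol\Phi_2$ and the randomization.

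The information carried by a Gaussian channel is at most its total signal-to-noise ratio. Given $\boldsymbol\Phi\mathbf u$, the pair $(\mathbf y,\widetilde{\mathbf y})$ therefore carries at most

$$
\mathrm E\|\boldsymbol\Phi(\mathbf u'-\mathbf u)\|^2/\Delta+\mu\,\mathrm E\|\mathbf u'\|^2\le3\theta^2n
$$

nats about $\mathbf y_1$. The Gaussian maximum-entropy bound, applied to $\mathbf y_1-\boldsymbol\Phi_1\widehat{\mathbf u}$, gives

$$
H(\mathbf y_1\mid\boldsymbol\Phi\mathbf u)\le(k'-k)\log\big(\pi e(\Delta_0+R)\big)+3\theta^2n+\log2 . \tag{8}
$$

In the other direction, $H(\boldsymbol\Phi\mathbf u)\le H(\mathbf y_0)$ implies

$$
H(\mathbf y_1\mid\boldsymbol\Phi\mathbf u)\ge H(\mathbf y_0,\mathbf y_1)-H(\mathbf y_0)-I(\boldsymbol\xi_0;\mathbf y_0,\mathbf y_1). \tag{9}
$$

Write $[\mathbf y_0;\mathbf y_1]=\boldsymbol\Phi_2(\mathbf u+\boldsymbol\eta)$ with $\boldsymbol\eta=\sqrt{\Delta_0}\,\boldsymbol\Phi_2^+[\boldsymbol\xi_0;\boldsymbol\xi_1]$. The mean of the inverse Wishart law gives $\mathrm E\|\boldsymbol\eta\|^2/n=\Delta_0k'/(n-k')$. By data processing, subadditivity of entropy and concavity of $g_p$,

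$$
I(\boldsymbol\xi_0;\mathbf y_0,\mathbf y_1)\le H(\mathbf u+\boldsymbol\eta)-H(\mathbf u)\le n\Big[g_p\Big(\frac{\Delta_0k'}{n-k'}\Big)-g_p(0)\Big].
$$

Next use (6) for $p$ and $\Delta_0$, and let $s'$ be a minimizer at $\alpha'$. Evaluating the objective for $\alpha$ at $s'$ shows that

$$
F(\alpha')-F(\alpha)\ge(\alpha'-\alpha)\log(\alpha s'/\Delta_0).
$$

Hence $H(\mathbf y_0,\mathbf y_1)-H(\mathbf y_0)\ge(k'-k)\log(\pi e\alpha s')-o(n)$. Combining this with (8) and (9) yields

$$
\log\frac{\Delta_0+R}{\alpha s'}\ge-\frac{3\theta^2+g_p\big(\Delta_0\alpha'/(1-\alpha')\big)-g_p(0)}{\alpha'-\alpha}-o(1).
$$

As $\alpha'\downarrow\alpha$ and $\Delta_0\downarrow0$, the minimizers $s'$ stay in a compact subset of $(0,\infty)$, so they converge to $r$ by uniqueness. Choose $\alpha'$ close to $\alpha$, and then $\Delta_0$ and $\theta$ small. We obtain

$$
\liminf R\ge\alpha(r-\varepsilon'). \tag{10}
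$$

**From mean square to probability.** The vector $\Pi(\overline{\mathbf u})$ is $\mathcal F$-measurable. Thus $\widetilde R=\|\mathbf u-\Pi(\overline{\mathbf u})\|^2/n$ satisfies

$$
\mathrm E\widetilde R=R+\mathrm E\|\widehat{\mathbf u}-\Pi(\overline{\mathbf u})\|^2/n .
$$

Moreover, $\widetilde R$ is at most the quantity in Lemma 2. Together with (10), this gives

$$
\limsup\mathrm E\|\widehat{\mathbf u}-\Pi(\overline{\mathbf u})\|^2/n\le2\varepsilon',\qquad \limsup\mathrm E|\widetilde R-\alpha r|\le3\varepsilon' .
$$

By Lemma 1, $\Lambda(\overline{\mathbf u})=(1+o_{\mathrm P}(1))\widetilde R/\alpha$, and w.h.p.

$$
\big|\Lambda(\widehat{\mathbf u})^{1/2}-\Lambda(\overline{\mathbf u})^{1/2}\big|\le\|\widehat{\mathbf u}-\Pi(\overline{\mathbf u})\|/(\lambda\sqrt n).
$$

Given $\beta>0$, a small enough $\varepsilon'$ therefore ensures that $\limsup\mathrm P(\Lambda(\widehat{\mathbf u})<r-\varepsilon/2)\le\beta$.

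The conditional mean minimizes every $\mathcal F$-measurable quadratic loss, and $B\in\mathcal F$. Consequently,

$$
(r-\varepsilon/2)\big(\mathrm P(B)-\beta-o(1)\big)\le\mathrm E[\Lambda(\widehat{\mathbf u})1_B]\le\mathrm E[\Lambda(\mathbf v)1_B]\le(r-\varepsilon)\mathrm P(B).
$$

Thus $\limsup\mathrm P(B)\le2r\beta/\varepsilon$. None of the estimates depends on the rule defining $\mathbf v$. Since $\beta$ is arbitrary and $\mathcal P$ is finite, part (b) follows. ∎

## 3 Piecewise Determined Mixing

Split each block into $n_v=\lceil\delta N_b\rceil$ validation samples and $n=N_b-n_v$ training samples, where $\delta<1-c$. Sections 2.1 and 2.2 apply to the training samples with $c/(1-\delta)$ in place of $c$. In this section, $\alpha$ and $\overline r$ refer to that ratio.

### 3.1 Candidate Mixing Vectors

**Lemma 3.** *The training data determine a set $\mathcal A$ of at most $(CM^5)^{2d}$ vectors such that, for every $\mathbf a\ne\mathbf 0$, some $\mathbf b\in\mathcal A$ satisfies*

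$$
\max_m\|\mathbf e^m(\mathbf b)-\mathbf e^m(\mathbf a)\|\le1/M .
$$

*Proof.* Plan and Vershynin [19, Theorem 3.1] show that $\lceil C\eta^{-4}D\rceil$ hyperplanes through the origin can cut the unit sphere of $\mathbb R^D$ into cells of diameter at most $\eta$. Choose such hyperplanes in each $\mathcal V^m$, with $D=2d$ and $\eta=1/M$.

The unnormalized Capon output is a real-linear bijection from $\mathbb C^d$ to $\mathcal V^m$. Pulling back the hyperplanes of all blocks gives $\ell$ hyperplanes in $\mathbb R^{2d}$, where $2d\le\ell\le CM^5d$. The number of open cells they create is at most

$$
\sum_{j\le2d}\binom\ell j\le\Big(\frac{e\ell}{2d}\Big)^{2d}.
$$

Let $\mathcal A$ contain one point of each cell. Every $\mathbf a$ lies in the closure of some cell. Each $\mathbf e^m$ is continuous away from zero and maps that cell into a set of diameter at most $1/M$. ∎

The count involves no condition number, and $\log|\mathcal A|=o(MN_b)$ as soon as $M\to\infty$.

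### 3.2 Candidate Separating Vectors

Given one training block and a unit vector $\mathbf e\in\mathcal V$, a *guess* is generated as follows.

1. Draw a rational law $p'$, a rational $\Delta\in(0,1)$ and an integer $J\ge1$ from a fixed distribution that gives every such triple positive probability.
2. Draw $t$ uniformly from the disc $|t|\le2\sqrt n$, $\mathbf K$ from (4), and $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_k)$. Let $\mathbf k_1$ be the first column of $\mathbf K$.
3. Draw $\mathbf v_1,\dots,\mathbf v_J$ independently from
$$
\pi_{\mathbf e,t}(\mathbf v)\propto p'^{\otimes n}(\mathbf v)\,1_{\{\|\mathbf v\|\le2\sqrt n\}}\exp\Big(-\frac1\Delta\big\|t\mathbf k_1+\sqrt\Delta\,\boldsymbol\xi-\mathbf K\mathbf O(\mathbf e)\mathbf v\big\|^2\Big).
$$
If the support is empty, take them to be zero. Let $\overline{\mathbf v}$ be their average.
4. Return the separating vector whose training output is $\mathbf P_{\mathcal V}\overline{\mathbf v}+(t-\mathbf e^H\overline{\mathbf v})\mathbf e$.

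**Lemma 4.** *Let $\varepsilon,\nu>0$ and $M\to\infty$. W.h.p., uniformly in $\mathbf A$, the training block has the following property. For every unit $\mathbf e\in\mathcal V$ with $\|\mathbf e-\mathbf e_\star\|\le1/M$, a guess has ISR at most $\overline r+\varepsilon$ with probability at least $\exp(-\nu n)$.*

*Proof.* Take $\Delta$ from Lemma 2 with accuracy $\varepsilon/3$. Choose $J$ so that

$$
\Big(\sqrt{\alpha(\overline r+\varepsilon/3)}+\sqrt{12/J}\Big)^2<\alpha(\overline r+\varepsilon/2).
$$

For a small $\theta$, to be fixed last, take $p'$, $\mathbf u'$ and $\mu$ from Lemma 2. Let $\pi_\star$ be the posterior of $\mathbf u'$ in (5), built with the same $\mathbf K$ and $\boldsymbol\xi$ as the guess.

First suppose that the $\mathbf v_j$ are drawn from $\pi_\star$. Let $\mathcal G$ be the event that the bound of Lemma 1(ii) holds, that $\mathbf u,\mathbf u',\boldsymbol\xi,\boldsymbol\zeta$ and all $\mathbf v_j$ have norm at most $\frac32\sqrt n$, and that

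$$
\|\mathbf K\|\le3,\qquad\|\mathbf u-\mathbf u'\|\le2\theta\Delta\sqrt n,\qquad\Lambda(\overline{\mathbf v})\le\overline r+\varepsilon/2 .
$$

Each $\mathbf v_j$ has the law of $\mathbf u'$, so all conditions except the last hold w.h.p. The posterior mean of $\|\mathbf u'\|^2$ is at most $3n$ w.h.p. In that case, Markov's inequality gives $\|\overline{\mathbf v}-\overline{\mathbf u}\|^2\le12n/J$ with probability at least $3/4$ over the draws. Lemmas 1(i) and 2 now show that

$$
\mathrm P(\mathcal G\mid\mathbf u,\mathbf Z)\ge1/2\quad\text{w.h.p.} \tag{11}
$$

This statement does not depend on $\mathbf A$ or $\mathbf e$. Fix a block for which the inequality in (11) holds.

Put $t_\star=\mathbf e_\star^H\mathbf u$, so that $\boldsymbol\Phi\mathbf u=t_\star\mathbf k_1$. The event $|t-t_\star|\le1$ has probability $1/(4n)$ for large $n$. On this event and on $\mathcal G$, consider any $\mathbf v$ with $\|\mathbf v\|\le2\sqrt n$. The residual $\mathbf y-\boldsymbol\Phi\mathbf v$ has norm at most $C\sqrt n$. It differs from the residual in step 3 by

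$$
\boldsymbol\Phi(\mathbf u'-\mathbf u)+\big(t_\star-t+(\mathbf e-\mathbf e_\star)^H\mathbf v\big)\mathbf k_1,
$$

whose norm is at most $(6\theta\Delta+o(1))\sqrt n$. The observation $\widetilde{\mathbf y}$ adds $2\sqrt\mu\operatorname{Re}(\widetilde{\mathbf y}^H\mathbf v)-\mu\|\mathbf v\|^2$ to the posterior log-weight, which is at most $C\theta n$ in modulus.

On this ball, the unnormalized log-weights of $\pi_\star$ and $\pi_{\mathbf e,t}$ therefore differ by at most $C\theta n$. After normalization,

$$
\pi_{\mathbf e,t}(\mathbf v)\ge\exp(-2C\theta n)\,\pi_\star(\mathbf v),\qquad\|\mathbf v\|\le2\sqrt n . \tag{12}
$$

On the same events, the output in step 4 is within $o(\sqrt n)$ of

$$
\mathbf P_{\mathcal V}\overline{\mathbf v}+(t_\star-\mathbf e_\star^H\overline{\mathbf v})\mathbf e_\star=\Pi(\overline{\mathbf v}).
$$

By Lemma 1(ii), the coefficients $(q_1,\mathbf q_2)$ of these two outputs differ by $o(1)$. The guess thus has ISR at most $\overline r+\varepsilon$.

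Let $P_0>0$ be the probability of drawing our triple in step 1. By (11) and (12), the success probability is at least $P_0(8n)^{-1}\exp(-2CJ\theta n)$. It remains to choose $\theta<\nu/(4CJ)$. ∎

### 3.3 Contrast Function

Characteristic functions have been used as ICA contrasts before [20]. We choose a weight that makes the contrast strictly monotone in the ISR. For a law $P$ on $\mathbb C$, put

$$
\varphi_P(\omega)=e^{|\omega|^2/4}\int e^{\mathrm i\operatorname{Re}(\omega^*v)}P(dv),\qquad \mathcal C(P)^2=\int_{|\omega|\le1}|\varphi_P(\omega)-1|^2\,\frac{1-|\omega|}{2\pi|\omega|^2}\,d^2\omega .
$$

The contrast $\mathcal C$ is invariant under phase rotations and vanishes at $\mathcal{CN}(0,1)$. Since $|\varphi_P-\varphi_{P'}|\le|\omega|e^{|\omega|^2/4}W_2(P,P')$, it is 1-Lipschitz in $W_2$. In particular, $\mathcal C(P)\le2$ when $P$ has unit second moment.

Put $\tau=1/(1+\mathtt{ISR})$. On new samples, the output of a separating vector is $\sqrt\tau\,u+\sqrt{1-\tau}\,z$ up to a complex factor. Let $\psi_p(\tau)$ be the contrast of this law. A change of variables gives

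$$
\psi_p(\tau)^2=\int|\varphi_p(\omega)-1|^2\,\frac{(1-|\omega|/\sqrt\tau)_+}{2\pi|\omega|^2}\,d^2\omega .
$$

If $\varphi_p$ were equal to 1 near the origin, then $p$ would have the moments of $\mathcal{CN}(0,1)$ and would equal it. Hence $\psi_p$ is continuous and strictly increasing on $[0,1]$.

The *score* of a separating vector is $\mathcal C$ of the empirical law of its validation output, scaled to unit mean square. Let $\mathbf u_v$ be the validation part of the SOI. For a standard circular Gaussian $\mathbf z\in\mathbb C^{n_v}$, let $T(\mathbf u_v,\mathbf z)$ be the $W_2$ distance between the empirical law of their paired entries and $p\otimes\mathcal{CN}(0,1)$.

Call a block *regular* if $\mathrm E[T\mid\mathbf u_v]\le\delta$. The second moments are finite, so $\mathrm ET\to0$, and each block is regular w.h.p.

**Lemma 5.** *In a regular block, every separating vector chosen independently of the validation samples satisfies*

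$$
\mathrm P\big(|\mathrm{score}-\psi_p(\tau)|>4\delta\ \big|\ \mathbf u_v\big)\le\exp(-n_v\delta^2).
$$

*Proof.* The empirical law of $\sqrt\tau\,\mathbf u_v+\sqrt{1-\tau}\,\mathbf z$ is within $T$ of its population law in $W_2$. Scaling it to unit mean square moves it by at most a further $T$. The error of the score is thus at most $2T$. Since $T$ is $n_v^{-1/2}$-Lipschitz in $\mathbf z$, Gaussian concentration gives the claim. ∎

### 3.4 The Blind Extractor

The extractor has three steps.

1. For every block $m$ and every $\mathbf b\in\mathcal A$, generate a list of $L=\lceil\exp(n_v\delta^2/2)\rceil$ independent guesses with $\mathbf e=\mathbf e^m(\mathbf b)$. Let $S_m(\mathbf b)$ be the highest score in this list.
2. Start with a one-point set $\mathcal A_0\subset\mathcal A$. While some $\mathbf b\in\mathcal A$ satisfies $S_m(\mathbf b)>\max_{\mathcal A_0}S_m+\delta$ in more than $\delta M$ blocks, add it to $\mathcal A_0$.
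3. In each block, return the highest-scoring vector from the lists indexed by $\mathcal A_0$.

Step 2 is a standard energy-increment procedure. Each addition raises $\sum_m\max_{\mathcal A_0}S_m$ by more than $\delta^2M$, and this sum is at most $2M$. Hence $|\mathcal A_0|\le3/\delta^2$.

*Proof of part (a).* Call a list in a regular block *misjudged* if one of its scores is in error by more than $4\delta$. Condition on the training data, the lists and all $\mathbf u_v^m$. By Lemma 5, each list is misjudged with probability at most $2\exp(-n_v\delta^2/2)$. For fixed $\mathbf b$, these events are independent across blocks. The probability that some $\mathbf b$ has more than $\delta^3M$ misjudged lists is therefore at most

$$
(CM^5)^{2d}\,2^M\big(2\exp(-n_v\delta^2/2)\big)^{\delta^3M}. \tag{13}
$$

This tends to zero, because $n_v\ge\delta N_b$ and $d\log(CM^5)+M=o(MN_b)$. We work outside this event.

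Let $\mathbf b_\star\in\mathcal A$ approximate the true $\mathbf a$ as in Lemma 3. Let $\overline r_m$ be the largest minimizer of $\Psi_{c/(1-\delta),p_m}$. Apply Lemma 4 with accuracy $\varepsilon/3$ and $\nu=\delta^3/4$. It holds for all nearby $\mathbf e$ simultaneously, so the dependence of $\mathbf b_\star$ on the training data is harmless. Since $L\exp(-\nu n)\to\infty$, the list for $(m,\mathbf b_\star)$ w.h.p. contains a vector with ISR at most $\overline r_m+\varepsilon/3$.

Now discard the following blocks:

- those that are irregular or whose list for $\mathbf b_\star$ contains no such vector, an expected number of $o(M)$;
- those with a misjudged list indexed by $\mathcal A_0\cup\{\mathbf b_\star\}$, at most $4\delta M$;
- those with $S_m(\mathbf b_\star)>\max_{\mathcal A_0}S_m+\delta$, at most $\delta M$ by the stopping rule.

In every remaining block,

$$
\psi_{p_m}\Big(\frac1{1+\mathtt{ISR}_m}\Big)\ge S_m(\mathbf b_\star)-5\delta\ge\psi_{p_m}\Big(\frac1{1+\overline r_m+\varepsilon/3}\Big)-9\delta .
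$$

By uniqueness of the minimizer, $\overline r_m\to r(c,p_m)$ as $\delta\to0$. The finitely many functions $\psi_p$ are continuous and strictly increasing. For all sufficiently small $\delta\le\varepsilon/5$, the last display therefore implies $\mathtt{ISR}_m\le r(c,p_m)+\varepsilon$.

The expected fraction of discarded blocks is at most $5\delta+o(1)$. No estimate depends on the mixing matrices. ∎

## 4 Discussion

### 4.1 Comparison with the CRIB and the Capon beamformer

Let $\kappa(s)$ be the Fisher information of $u+\sqrt s\,z$, normalized so that $\kappa(0)=\overline\kappa$. De Bruijn's identity states that $g_p'=\kappa$. Hence $r=r(c,p)$ satisfies $r\kappa(r)=c$.

The Cramér-Rao and Stam inequalities give $1/(1+s)<\kappa(s)\le1/(1/\overline\kappa+s)$. The first inequality is strict because $p\ne\mathcal{CN}(0,1)$. It follows that

$$
\frac1{1-c}\cdot\frac c{\overline\kappa}\ \le\ r(c,p)\ <\ \frac c{1-c}. \tag{14}
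$$

As $M\to\infty$, the CRIB (2) tends to $c/\overline\kappa$. It is thus unattainable in the minimax sense for every $c>0$, by at least 3 dB when $N_b=2d$. For finite $\overline\kappa$, it is the tangent of the exact curve at $c=0$, since $\kappa(s)\to\overline\kappa$ as $s\to0$.

The perfectly steered Capon beamformer has output proportional to $\Pi(\mathbf 0)$. By Lemma 1(i), its ISR tends to $c/(1-c)$. The blind extractor is strictly better for every admissible source.

### 4.2 Non-circular Gaussian SOI

For a Gaussian SOI with circularity coefficient $\varrho\in(0,1)$, we have $g_p(s)=\log(\pi e)+\frac12\log\big((1+s)^2-\varrho^2\big)$. Solving $r\kappa(r)=c$ gives

$$
r(c,p)=\frac{2c-1+\sqrt{1-4c(1-c)\varrho^2}}{2(1-c)} .
$$

As $\varrho\to1$, the limiting CRIB $c(1-\varrho^2)$ vanishes for every $c$. The exact limit tends to $(2c-1)_+/(1-c)$. There is thus a threshold at $N_b=2d$ that the CRIB does not show.

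### 4.3 Digitally modulated SOI

Let $u=\sqrt{1-\sigma^2}\,u_0+\sigma z_0$, where $u_0$ is a QPSK symbol and $z_0\sim\mathcal{CN}(0,1)$ is independent of it. We use the identity

$$
s\kappa(s)=1-\operatorname{mmse}(u\mid u+\sqrt s\,z)/s .
$$

As $\sigma\to0$, this tends to 1 at $s=\sigma$ and stays away from 1 at $s=1$. So $s\kappa(s)$ is not increasing when $\sigma$ is small.

The minimizer is nondecreasing in $c$. It tends to 0 as $c\to0$ by (14), and to infinity as $c\to1$ by the identity above. If it were continuous, $r\kappa(r)=c$ would force $s\kappa(s)$ to be increasing. The optimal ISR therefore jumps at some critical block length.

### 4.4 Few blocks

Pooling blocks is essential. Let $D=\log(\pi e)-H(u)$ be the negentropy of the SOI, and let all $\mathbf A^m$ equal one Haar unitary matrix. Comparison with white Gaussian data shows that the record carries at most $MN_bD$ nats about $\mathbf a$.

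A vector independent of $\mathbf a$ has ISR at most $s$ with probability $(s/(1+s))^{d-1}$. Fano's inequality gives, for every blind extractor,

$$
\mathrm P(\mathtt{ISR}_m\le s)\le\frac{MN_bD+\log2}{(d-1)\log(1+1/s)} .
$$

Block-wise ICE corresponds to $M=1$. It cannot reach $s$ w.h.p. unless $s\ge1/(e^{D/c}-1)$, and this diverges as $D\to0$. The CMV limit stays below $c/(1-c)$, so the gain from the shared mixing vector can be arbitrarily large. The number of blocks needed depends on the source, but by the Theorem it does not grow with the array.

## 5 Conclusions

For large arrays, the minimax ISR in the CMV model is given by (3). It is attained without the mixing vector, the source distributions or an initial estimate, in all but an arbitrarily small fraction of blocks. The CRIB is the first-order term of this limit for long blocks.

The result assumes a Gaussian background, as does (2), and it is information-theoretic. Static mixtures are a special case of (1), so the evidence in [7] suggests that polynomial time requires at least of order $d$ blocks in general. The accuracy achievable in polynomial time remains open.

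## Appendix: Proof of Proposition 1

Write $\mathbf x=\mathbf u'$, and let $\overline{\mathbf x}_\mu$ be its posterior mean in (5). Until Step 4, $p'$ is finitely supported. Constants in Steps 1–3 may depend on $p'$, $\Delta$ and an upper bound for $\mu$.

Let $i(\mu)=I(x_1;\sqrt\mu\,x_1+\zeta_1)$, so that $i(1/s)=g_{p'}(s)-\log(\pi es)$. This function is concave, with $0\le i'\le\operatorname{Var}x_1$. Define

$$
F(\alpha,\mu)=\min_{s>0}\Big\{i(\mu+1/s)+\alpha\log\frac{\alpha s}\Delta-\alpha+\frac\Delta s\Big\}.
$$

Every minimizer satisfies $\alpha s=\Delta+i'(\mu+1/s)$. Hence $F$ is Lipschitz and extends to $\alpha=0$ by $F(0,\mu)=i(\mu)$. It is nondecreasing and concave in $\mu$. By the envelope theorem, it satisfies almost everywhere

$$
\partial_\alpha F=\log(1+\partial_\mu F/\Delta). \tag{15}
$$

Put $F_n(k/n,\mu)=I(\mathbf x;\mathbf y,\widetilde{\mathbf y}\mid\boldsymbol\Phi)/n$, interpolated linearly in the first argument. The Gaussian channel identities [21, 22] give

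$$
\partial_\mu F_n=\mathcal E_n(\mu):=\frac1n\mathrm E\|\mathbf x-\overline{\mathbf x}_\mu\|^2,\qquad \mathcal E_n'(\mu)=-\frac2n\mathrm E\|\boldsymbol\Sigma\|_F^2, \tag{16}
$$

where $\boldsymbol\Sigma$ is the real $2n\times2n$ posterior covariance.

The information added by one more row of $\boldsymbol\Phi$ is bounded and decreases with $k$. Thus the $F_n$ are uniformly Lipschitz and concave in each argument. Pass to a subsequence converging locally uniformly to some $\widetilde F$. Clearly $\widetilde F(0,\cdot)=i$.

**Step 1: the error concentrates.** Suppose that $\widetilde F(\alpha,\cdot)$ has derivative $\mathcal E$ at $\mu>0$. We claim that $R_v=\|\mathbf x-\overline{\mathbf x}_v\|^2/n$ satisfies $R_{\mu_n}\to\mathcal E$ in probability whenever $\mu_n\to\mu$.

Realize the second channel in (5) as the process $v\mathbf x+\mathbf B_v$, with $\mathbf B$ a standard complex Brownian motion. Let $\ell_v$ be the log posterior probability of the true $\mathbf x$. As in [23], Itô's formula gives

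$$
d\ell_v=nR_v\,dv+2\operatorname{Re}\big[(\mathbf x-\overline{\mathbf x}_v)^Hd\mathbf B_v\big]. \tag{17}
$$

At any fixed time $\mu$,

$$
\ell_\mu=\log p'^{\otimes n}(\mathbf x)-\|\boldsymbol\xi\|^2-\|\boldsymbol\zeta\|^2-\log\sum_{\mathbf x'}p'^{\otimes n}(\mathbf x')\,e^{-\|\mathbf y-\boldsymbol\Phi\mathbf x'\|^2/\Delta-\|\widetilde{\mathbf y}-\sqrt\mu\,\mathbf x'\|^2}.
$$

The first three terms have variance $O(n)$. The squared gradient of the last term with respect to $(\sqrt n\boldsymbol\Phi,\boldsymbol\xi,\boldsymbol\zeta)$ is at most

$$
C(1+\|\boldsymbol\Phi\|)^4\big(n+\|\boldsymbol\xi\|^2+\|\boldsymbol\zeta\|^2\big).
$$

As a function of $\mathbf x$, that term is the difference between a convex quadratic and a log-sum-exp of affine functions. Both are convex and obey the same gradient bound. For a convex $f$ of independent bounded coordinates, the Efron–Stein inequality gives $\operatorname{Var}f\le C\,\mathrm E\|\nabla f\|^2$. Together with the Gaussian Poincaré inequality, this shows that $\operatorname{Var}\ell_\mu=O(n)$.

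The martingale in (17) also has variance $O(n)$. So, for fixed $t>0$, the integral $\int_\mu^{\mu+t}(R_v-\mathcal E_n(v))\,dv$ tends to zero in $L^2$. Since $\overline{\mathbf x}_v$ is a martingale with bounded entries,

$$
\mathrm E|R_v-R_{v'}|\le C|\mathcal E_n(v)-\mathcal E_n(v')|^{1/2}.
$$

By concavity, $\limsup_n\sup_{|v-\mu|\le t}|\mathcal E_n(v)-\mathcal E|$ tends to zero with $t$. Letting $n\to\infty$ and then $t\to0$ proves the claim.

**Step 2: $\widetilde F$ satisfies (15).** Let $(\alpha,\mu)$ be an interior point of differentiability, and put $\mathcal E=\partial_\mu\widetilde F$. By (16), some $\mu_n\in[\mu,\mu+n^{-1/2}]$ has $\mathrm E\|\boldsymbol\Sigma\|_F^2=O(n^{3/2})$.

Let $\mathbf v,\mathbf v'$ be two independent centered posterior draws at $\mu_n$. Step 1 gives $\|\mathbf v\|^2/n\to\mathcal E$ in probability. Moreover, $\mathrm E|\mathbf v^H\mathbf v'|^2\le2\mathrm E\|\boldsymbol\Sigma\|_F^2=o(n^2)$. For a new Gaussian row $\boldsymbol\phi^T$, the pair $(\boldsymbol\phi^T\mathbf v,\boldsymbol\phi^T\mathbf v')$ thus converges to two independent $\mathcal{CN}(0,\mathcal E)$ variables.

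Computing the mean and variance of posterior averages of bounded continuous functions, as in [24], shows that the conditional law of $\boldsymbol\phi^T\mathbf v$ converges weakly, in probability, to $\mathcal{CN}(0,\mathcal E)$.

The information added by the new row is the mean mutual information of a scalar Gaussian channel with this random input law. By lower semicontinuity and Fatou's lemma, its lower limit is at least $\log(1+\mathcal E/\Delta)$. The maximum-entropy bound and Jensen's inequality give the matching upper limit. By concavity in $\alpha$, the added information also converges to $\partial_\alpha\widetilde F$. This proves (15) for $\widetilde F$.

**Step 3: uniqueness.** We adapt the classical argument in [25, §3.3]. The Lipschitz function $w=|\widetilde F-F|$ satisfies $\partial_\alpha w=b\,\partial_\mu w$ almost everywhere, where

$$
b=\int_0^1\big(\Delta+t\,\partial_\mu\widetilde F+(1-t)\,\partial_\mu F\big)^{-1}dt .
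$$

The function $b$ takes values in $(0,1/\Delta]$ and is nondecreasing in $\mu$. For $\mu_0>1/\Delta$, integration by parts therefore gives

$$
\frac d{d\alpha}\int_0^{\mu_0-\alpha/\Delta}w\,d\mu=\int_0^{\mu_0-\alpha/\Delta}b\,\partial_\mu w\,d\mu-\frac1\Delta\,w(\alpha,\mu_0-\alpha/\Delta)\le0
$$

for almost every $\alpha$. Since $w(0,\cdot)=0$, we obtain $w=0$. Thus the whole sequence $F_n$ converges to $F$, which proves (6) for finitely supported laws.

The concave function $F(\alpha,\cdot)$ is differentiable outside a countable set. At every other $\mu>0$, Step 1 shows that the normalized error converges in probability to

$$
\partial_\mu F(\alpha,\mu)\le\partial_\mu^+F(\alpha,0)\le i'(1/s_0)=\alpha s_0-\Delta .
$$

This is the second assertion of the proposition.

**Step 4: general laws.** Let $\mathbf f_0,\mathbf f_1$ be coupled square-integrable vectors, and let $\mathbf f_t=(1-t)\mathbf f_0+t\mathbf f_1$ be observed in standard circular Gaussian noise. By [21], the derivative of the mutual information with respect to $t$ is

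$$
2\operatorname{Re}\mathrm E\big[(\mathbf f_t-\widehat{\mathbf f}_t)^H(\mathbf f_1-\mathbf f_0)\big],
$$

where $\widehat{\mathbf f}_t$ is the posterior mean. Its modulus is at most $2(\mathrm E\|\mathbf f_t\|^2\,\mathrm E\|\mathbf f_1-\mathbf f_0\|^2)^{1/2}$.

In the scalar case this proves (7). Applied to $\boldsymbol\Phi\mathbf x/\sqrt\Delta$, it shows that the left side of (6) is $W_2$-continuous in $p'$, uniformly in $n$. The right side is also continuous, since its minimizers satisfy $s\ge\Delta/\alpha$. Approximation by finitely supported laws proves (6) for every law of finite variance. ∎
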